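\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\HP}{\mathsf{HP}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\PV}{\operatorname{PV}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Universality for log-gases with rough weights]{Bulk and fusion universality for log-gases with rough weights at every $\beta$}
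\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove bulk universality at a fixed point for one-dimensional log-gases, for every $\beta>0$ and without smoothness assumptions. Let $\mu$ be a finite, compactly supported measure whose blow-ups at a point $E$ converge to Lebesgue measure. This holds almost everywhere with respect to the absolutely continuous part of $\mu$. We show that the gas
\[
\prod_{i<j}|t_i-t_j|^\beta\,\mu(dt_1)\cdots\mu(dt_N),
\]
rescaled at $E$ by its own mean spacing, converges to $\Sine_\beta$. The correlation functions converge with relative error $o(1)$, uniformly up to the diagonals, and the environment of $m$ fused particles converges to the Hua--Pickrell process. The hypothesis at $E$ is also necessary for these conclusions when consecutive scales have ratio tending to one. We obtain the same limits for beta ensembles with a continuous potential of superlogarithmic growth, at every point where the equilibrium density is continuous and positive. In both settings, for $m\beta>1$, the second-order fusion coefficient computed by Fang is universal. The proof combines a particle-exchange inequality, compactness of characteristic polynomials, and a uniqueness theorem for Gibbs random entire functions that does not assume stationarity.
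\end{abstract}
\maketitle

\section{Introduction}
The $\Sine_\beta$ process, normalized here to have intensity $1/(2\pi)$, arises in the bulk of the Gaussian and circular beta ensembles \cite{VV2009,KS}. Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Assiotis and Najnudel \cite{AN} showed that its correlation function $\rho^{(m)}_\beta$ is $|\Delta|^\beta$ times a continuous positive factor, which they expressed through the Hua--Pickrell process $\HP_{\beta,m\beta/2}$ of \cite{LV}. Fang \cite{Fang2} expanded this factor to second order at a full collision when $m\beta>1$. Problem (iii) at the end of that paper asks whether the coefficient is shared by general log-gases, and points out that an answer needs universality of fused Palm measures. The sequel \cite{Fang4} settles the case of $\beta=2$ and $C^4$ potentials, and gives a conditional criterion for other $\beta$.

Behind this lies a more basic question: which log-gases have $\Sine_\beta$ as their local limit? For $\beta=2$, orthogonal polynomials give a very complete answer. Lubinsky \cite{Lub} reduced the local hypothesis to continuity of the weight. This was followed by \cite{LL,Totik,ALS}, by the purely local criterion of Eichinger, Luki\'c and Simanek \cite{ELS}, and by the necessary and sufficient condition of Eichinger, Luki\'c and Woracek \cite{ELW}. For general $\beta$ there is no reproducing kernel. The results that we know of either need a potential of class at least $C^4$ together with global assumptions on the equilibrium measure \cite{BEY1,BEY2,Shch,BFG,Bek,LSY}, or average over the base point \cite{LS,EHL}. We show that the local hypotheses known for $\beta=2$ suffice for all $\beta$.

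Let $\mu$ be a finite measure on $\R$ with infinite support and $\int|t|^{\beta(N-1)}d\mu<\infty$. The \emph{log-gas} $\Prob^\mu_N$ is the probability measure
\[
\frac1{N!\,Z_N(\mu)}\,|\Delta(t)|^\beta\,\mu(dt_1)\cdots\mu(dt_N).
\]
For $y\in\R^m$ and $m<N$ put
\begin{equation}\label{eq:F}
\mu^y(dt)=\prod_{l=1}^m|t-y_l|^\beta\mu(dt),\qquad
F^{(m)}_N(y)=\frac{Z_{N-m}(\mu^y)}{Z_N(\mu)},\qquad
K^{(m)}_N=|\Delta|^\beta F^{(m)}_N .
\end{equation}
Then $K_N^{(m)}$ is the $m$-point correlation function relative to $\mu^{\otimes m}$, and $\Prob^{\mu^y}_{N-m}$ is the reduced Palm measure at $y$. When $y=(E,\ldots,E)$ we call the latter the \emph{environment of $m$ particles fused at $E$}. We say that $\mu$ is \emph{flat at $E$} if $E$ is in its support and the measures
\begin{equation}\label{eq:flat}
\mu_{E,r}(A)=\frac{2\,\mu(E+rA)}{\mu([E-r,E+r])}
\end{equation}
converge vaguely to Lebesgue measure as $r\downarrow0$.

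\begin{theorem}[Arbitrary reference measures]\label{thm:A}
Let $\beta>0$, and let $\mu$ be a finite, compactly supported measure that is flat at $E$. There are $\tau_N\to\infty$, with $\tau_{N+1}/\tau_N\to1$, such that the following hold under $\Prob_N^\mu$.
\begin{enumerate}[label=(\roman*)]
\item The point process $\{\tau_N(t_j-E)\}$ converges in law to $\Sine_\beta$.
\item For every $m\ge1$, uniformly for $x$ in compact subsets of $\R^m$,
\[
K_N^{(m)}\Bigl(E+\frac{x_1}{\tau_N},\ldots,E+\frac{x_m}{\tau_N}\Bigr)
=(1+o(1))\bigl(2\pi K_N^{(1)}(E)\bigr)^m\rho^{(m)}_\beta(x).
\]
\item For every $m\ge1$, the environment of $m$ particles fused at $E$, rescaled as in \textup{(i)}, converges in law to $\HP_{\beta,m\beta/2}$.
\end{enumerate}
Conversely, let $\mu$ be finite with compact infinite support. If \textup{(i)} and the case $m=1$ of \textup{(ii)} hold for some $\tau_N\to\infty$ with $\tau_{N+1}/\tau_N\to1$, then $\mu$ is flat at $E$.
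\end{theorem}

A measure is flat wherever its distribution function has a finite positive derivative. The theorem therefore applies almost everywhere with respect to the absolutely continuous part of \emph{any} finite compactly supported measure. It also applies to some purely atomic measures, such as $\sum_{k\ne0}k^{-2}\delta_{1/k}$ at $E=0$.

\begin{theorem}[Continuous potentials]\label{thm:B}
Let $\beta>0$. Let $V:\R\to\R$ be continuous with $V(t)/\log|t|\to\infty$ as $|t|\to\infty$, and let $w$ be a measurable function bounded between two positive constants. Consider the gas of $N$ particles with reference measure $w(t)e^{-N\beta V(t)/2}dt$, and let $\nu$ be the equilibrium measure of $V$. Suppose that $\nu$ has a density $\nu'$ near $E$, that $\nu'$ and $w$ are continuous at $E$, and that $\nu'(E)>0$. Put $\tau_N=2\pi N\nu'(E)$.

Then \textup{(i)} and \textup{(iii)} of Theorem~\ref{thm:A} hold. Moreover, the correlation functions $\rho_N^{(m)}$ relative to Lebesgue measure satisfy, uniformly for $x$ in compact subsets of $\R^m$,
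\[
\tau_N^{-m}\rho_N^{(m)}\Bigl(E+\frac{x_1}{\tau_N},\ldots,E+\frac{x_m}{\tau_N}\Bigr)=(1+o(1))\,\rho^{(m)}_\beta(x).
\]
\end{theorem}

Nothing is assumed about the number of cuts, the edges, or critical points away from $E$, and there is no averaging in $E$.

\begin{corollary}[Universal second-order fusion]\label{cor:fusion}
In the setting of either theorem, let $m\ge2$ and $m\beta>1$, and fix $a\in\R^m$ with $\sum_la_l=0$. As $N\to\infty$ and $\varepsilon\to0$, at arbitrary relative rates,
\[
\frac{F_N^{(m)}(E+\varepsilon a_1/\tau_N,\ldots,E+\varepsilon a_m/\tau_N)}{F_N^{(m)}(E,\ldots,E)}
=1-\frac{\beta^2\sum_{i<j}(a_i-a_j)^2}{8(m\beta-1)(2m+1)}\,\varepsilon^2+o(\varepsilon^2).
\]
\end{corollary}

If $w\equiv1$ and $V$ is $C^2$ near $E$, the external field changes this ratio by a factor $1+O(\varepsilon^2/N)$. The expansion then also holds for $\rho_N^{(m)}/|\Delta|^\beta$. This answers the question of \cite{Fang2}; the value of the coefficient is taken from that paper.

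A rough weight cannot be differentiated, so loop equations are not available at finite $N$. We use instead the operation of moving one particle, which multiplies the Vandermonde determinant by a Lagrange interpolation polynomial. This bounds the residues of the reciprocal of the characteristic polynomial. Harnack's inequality turns the residue bound into compactness. Each limit is a random entire function whose zeros satisfy the Gibbs equations for \emph{Lebesgue} measure, so smooth deformations become available after the limit. We use them to show that the zeros are stationary, and convexity then identifies their law.

Several of these ideas have precedents. Lagrange polynomials were used in this way for low-temperature gases by Ameur \cite{Ameur}; see also \cite{AMR}. Discrepancy bounds from the values of a derivative at the zeros go back to Blatt \cite{Blatt}. The Gibbs equations for $\Sine_\beta$ are due to Dereudre, Hardy, Lebl\'e and Ma\"ida \cite{DHLM}. The stationarity argument is of Mermin--Wagner type \cite{FP}, as in Lebl\'e's work on the planar plasma \cite{Leble}. Convexity in the gaps underlies \cite{BEY1} and the variational characterization of Erbar, Huesmann and Lebl\'e \cite{EHL}; we apply it through Maurey's use of the Pr\'ekopa--Leindler inequality \cite{Maurey}. Other recent characterizations of $\Sine_\beta$, including one by Bourgade and Huang for rational $\beta$, are described in \cite[Section 1.5]{QV} and \cite[Section 1.1]{BKT}. None of these characterizations is used below.

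\paragraph{Organization.}
Section~\ref{sec:finite} proves two inequalities valid for every log-gas. Section~\ref{sec:compact} establishes compactness, and Section~\ref{sec:unique} identifies the limits. Section~\ref{sec:local} combines them into a local criterion that includes the fusion factors. Section~\ref{sec:proof} proves the three results above. Checks and further questions are in Sections~\ref{sec:checks} and~\ref{sec:further}.

\section{Two finite-\texorpdfstring{$N$}{N} inequalities}\label{sec:finite}
For a configuration $x_1,\ldots,x_N$ write
\[
X=\sum_j\delta_{x_j},\qquad P(z)=\prod_j(z-x_j),\qquad \ell_j(y)=\frac{P(y)}{P'(x_j)(y-x_j)} .
\]
We identify a simple point measure with its support.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Under $\Prob_N^\mu$, for every Borel function $g\ge0$ and every interval $I$,
\begin{equation}\label{eq:ex1}
\E\sum_jg(x_j)\int_I|\ell_j|^\beta d\mu\le \E X(I)\int g\,d\mu .
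\end{equation}
If $\mu$ has a positive density $v$ on $I$, then, with $0/0=0$,
\begin{equation}\label{eq:ex2}
\E\Bigl[\frac1{X(I)}\sum_{x_j\in I}\int_I|\ell_j(y)|^\beta\frac{v(y)}{v(x_j)}\,dy\Bigr]\le|I| .
\end{equation}
\end{lemma}
\begin{proof}
Replacing $x_j$ by $y$ multiplies $|\Delta|$ by $|\ell_j(y)|$. Interchanging the names of $x_j$ and $y$ therefore gives, for measurable $H\ge0$,
\[
\E\sum_jg(x_j)\int H(y,X-\delta_{x_j})|\ell_j(y)|^\beta\mu(dy)
\le\int g\,d\mu\cdot\E\sum_jH(x_j,X-\delta_{x_j}).
\]
This is an inequality only because configurations with $\Delta=0$ are missing on the left. For \eqref{eq:ex1} take $H(y,X')=\one_I(y)$. For \eqref{eq:ex2} take $g=\one_I/v$ and $H(y,X')=\one_I(y)/(1+X'(I))$.
\end{proof}

Part (c) of the next lemma also follows from the real-rootedness theorem of \cite[Proposition 2.1]{Indep}. We give a direct argument.

\begin{lemma}[Interval counts]\label{lem:counts}
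Let $I$ be a bounded interval.
\begin{enumerate}[label=(\alph*)]
\item $|\E_N^\mu X(I)-\E^\mu_{N-1}X(I)|\le1$.
\item $\E^{\mu^y}_{N-m}X(I)\le\E_N^\mu X(I)$ for every $y\in I^m$.
\item The $k$th factorial moment of $X(I)$ is at most $(\E X(I))^k$.
\end{enumerate}
In particular $\Var X(I)\le\E X(I)$, and a tight family of interval counts is bounded in every $L^k$.
\end{lemma}
\begin{proof}
The ordered particles have density proportional to $\prod_{i<j}(x_j-x_i)_+^\beta$ relative to a product measure. This density is log-supermodular, so decreasing functions are positively correlated \cite{KR}. Given that the largest particle is at $t$, the others have the law $\Prob^\mu_{N-1}$ tilted by the decreasing function $\prod_j(t-x_j)_+^\beta$. Hence
\begin{equation}\label{eq:half}
\E^\mu_{N-1}X(H)\le\E^\mu_NX(H)
\end{equation}
for every left half-line $H$. By reflection it holds for right half-lines too. Applying \eqref{eq:half} to $H$ and its complement shows that the difference of the two sides lies in $[0,1]$. This gives (a).

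For (b) it suffices to take $m=1$. First suppose $\mu(\{y\})=0$. The map $x\mapsto1/(x-y)$ carries $\Prob_N^\mu$ and $\Prob_{N-1}^{\mu^y}$ to $\Prob_N^{\tilde\mu}$ and $\Prob^{\tilde\mu}_{N-1}$, where $\tilde\mu$ is the image of $|x-y|^{\beta(N-1)}\mu$. It carries $I\setminus\{y\}$ to at most two disjoint half-lines, so \eqref{eq:half} applies. If $\mu$ has an atom at $y$, then $\Prob_N^\mu$ is a mixture of two laws: the gas with that atom removed from $\mu$, and $\Prob^{\mu^y}_{N-1}$ with a particle added at $y$. Thus (b) holds in this case as well.

Part (c) follows from (b) by induction and Campbell's formula. By Chebyshev's inequality, a tight family with variance at most its mean has bounded means. This proves the last assertion.
\end{proof}

\section{Compact analytic bounds}\label{sec:compact}
Let $\mathcal E$ be the closure, under locally uniform convergence on $\C$, of the functions $P/P(i)$ with $P$ a real-rooted polynomial. Every $\xi\in\mathcal E$ has only real zeros, and $|\xi(x+iy)|$ is an even function of $y$ that is nondecreasing in $|y|$.

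We work in microscopic coordinates, with gases of $n_N\to\infty$ particles and reference measures $\mu_N$. Assume that there are real numbers $b_N$ with the following properties.
\begin{enumerate}[label=(H\arabic*)]
\item The measures $\lambda_N=e^{\beta b_Nx}\mu_N$ converge vaguely to a Radon measure $\lambda$ of full support.
\item There are $p,\omega\ge0$ and real-rooted polynomials $Q_N$, of degree at most $n_N+p$, such that $q_N(z)=e^{-b_Nz}Q_N(z)\to\cos\omega z$ locally uniformly and
\[
\sup_N\int|Q_N(x)|^\beta(1+|x|)^{-p}\,\mu_N(dx)<\infty .
\]
\item $\sup_N\E X_N([-2,2])<\infty$.
\end{enumerate}
Let $P_N$ be the characteristic polynomial and set
\[
\xi_N(z)=e^{-b_N(z-i)}P_N(z)/P_N(i)\in\mathcal E,\qquad
B=1+\sum_j\frac1{1+x_j^2}.
\]

\begin{proposition}[Compactness]\label{prop:compact}
Under \textup{(H1)--(H3)} the sequence $\xi_N$ is tight in $\mathcal E$, and $B$ is tight. There is an integer $k$ such that every limit in law $\xi$ satisfies, almost surely and with a random $A<\infty$,
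\begin{equation}\label{eq:lower}
|\xi(z)|\ge A^{-1}e^{\omega\Im z}|z|^{-k},\qquad \Im z\ge1 .
\end{equation}
\end{proposition}
\begin{proof}
Put $\kappa=\int_{-1}^1|P_N|^\beta d\mu_N$. Apply \eqref{eq:ex1} with $I=[-1,1]$ and weight $|Q_N|^\beta(1+|x|)^{-p}$. Since $|y-x_j|\le1+|x_j|$ on $I$,
\[
\sup_N\E\sum_j\kappa\,\Bigl|\frac{Q_N(x_j)}{P_N'(x_j)}\Bigr|^\beta(1+|x_j|)^{-p-\beta}<\infty .
\]
Fix an integer $M$. With probability $1-O(1/M)$, both this sum and $X_N([-2,2])$ are at most $M$. We work on that event, with $N$ large. Constants may depend on $M$, but not on $N$ or the configuration.

There is an interval $J\subset[-1,1]$ of length $1/(M+1)$ at distance at least $1/(4M)$ from all particles. By (H1), $\lambda_N(J)\ge c$. In particular $\kappa>0$. Define
\[
g(z)=\kappa^{-1/\beta}e^{-b_Nz}P_N(z),\qquad f=q_N/g .
\]
Then $\int_{-1}^1|g|^\beta d\lambda_N=1$. So there are $y_0\in[-1,1]$ and $y_1\in J$ with $|g(y_0)|\ge c$ and $|g(y_1)|\le C$. The function $f$ is rational, and its residues satisfy $|r_j|\le C(1+|x_j|)^{1+p/\beta}$.

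\emph{Step 1: a bound for $f$.} Choose an integer $k\ge\max(p+1,3+p/\beta)$ and write
\[
f(z)=\sum_j\frac{r_j}{z-x_j}\Bigl(\frac{z+i}{x_j+i}\Bigr)^k+T(z).
\]
Here $T$ is a polynomial of degree less than $k$. The sum is at most $CB(1+|z|)^k/|\Im z|$ in modulus. On the segment $y_0+i[1,2]$ we have $|g|\ge c$ by vertical monotonicity, so $|f|\le C$ and $|T|\le CB$ there. Hence the coefficients of $T$ are at most $CB$, and
\begin{equation}\label{eq:fbound}
|f(z)|\le CB(1+|z|)^k/|\Im z|,\qquad z\notin\R .
\end{equation}

\emph{Step 2: a bound for $g(i)$.} Write $g=g_0\prod_{|x_j|\le2}(z-x_j)$. The function $h=\log|g_0|$ is harmonic near the disc $|z|\le2$, and $h(y_1)\le C$. On the boundary circle, \eqref{eq:fbound} gives
\[
h(z)\ge\log|q_N(z)\Im z|-\log(CB).
\]
The circular mean of $\bigl|\log|q_N|\bigr|$ is bounded, by Jensen's formula. Thus the mean of $h_-$ is at most $C\log(CB)$. Poisson's formula at $y_1$ gives the same bound for the mean of $h_+$, and Poisson's formula at $i$ then gives $\log|g(i)|\le C\log(CB)$.

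\emph{Step 3: removing $B$.} By \eqref{eq:fbound}, for a suitable $C$ the function
\[
H(z)=\log\frac{CB|z+i|^k}{|f(z)|}
\]
is positive and harmonic on $\Im z>1/2$. Step 2 gives $H(i)\le C\log(CB)$. Harnack's inequality gives the same bound for $H(2i)$, and hence for $\log|g(2i)|$. Also $\log|g(i)|\ge-\log(CB)$ by \eqref{eq:fbound}. On the other hand,
\[
\log\Bigl|\frac{g(2i)}{g(i)}\Bigr|=\frac12\sum_j\log\Bigl(1+\frac3{1+x_j^2}\Bigr)\ge c(B-1).
\]
Therefore $B\le C\log(CB)$, which forces $B\le C$.

It follows that $c\le|g(i)|\le C$. Harnack's inequality bounds $g$ on compact subsets of $\{\Im z\ge1\}$, and vertical monotonicity extends the bound to compact subsets of $\C$. Since $\xi_N=g/g(i)$, Montel's theorem gives tightness. Finally, \eqref{eq:fbound} passes to the limit and yields \eqref{eq:lower} with probability $1-O(1/M)$. Let $M\to\infty$.
\end{proof}

For $\xi\in\mathcal E$ and a bounded interval $I$, let $\xi_I\in\mathcal E$ be $\xi$ with its zeros in $I$ divided out, renormalized at $i$. We write $X$ for the zeros of $\xi$, counted with multiplicity.

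\begin{definition}\label{def:gibbs}
A random $\xi\in\mathcal E$ is a \emph{tempered Gibbs function} if it has two properties.
\begin{enumerate}[label=(\alph*)]
\item Almost surely $1/\xi$ is polynomially bounded on $\{\Im z\ge1\}$.
\item For every bounded interval $I$, given $\xi_I$ and $X(I)=n$, the zeros in $I$ have Lebesgue density on $I^n$ proportional to $|\Delta(x)|^\beta\prod_j|\xi_I(x_j)|^\beta$.
\end{enumerate}
\end{definition}

By (b), the zeros are almost surely simple and avoid any given point.

\begin{proposition}\label{prop:gibbs}
If \textup{(H1)--(H3)} hold and $\lambda$ is Lebesgue measure, every limit in law of $\xi_N$ is a tempered Gibbs function.
\end{proposition}
\begin{proof}
Property (a) follows from \eqref{eq:lower}. At finite $N$, property (b) holds with $\lambda_N$ in place of Lebesgue measure. Take $I$ whose endpoints are almost surely not zeros of the limit $\xi$; this excludes only countably many endpoints. Realize the convergence almost surely. By Hurwitz's theorem $X_N(I)=X(I)$ eventually and $(\xi_N)_I\to\xi_I$. Since $\lambda_N|_I$ converges weakly, the conditional expectation of any bounded continuous functional converges to the one prescribed by (b). Thus (b) holds for these intervals. It follows for their subintervals by further conditioning.
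\end{proof}

\section{Uniqueness of tempered Gibbs functions}\label{sec:unique}
We recall some classical facts \cite[Lectures 16 and 17]{Levin}. By Krein's theorem, an entire function of bounded type in both half-planes belongs to the Cartwright class. If such a function lies in $\mathcal E$ and $\xi(0)\ne0$, there is a finite $\varrho\ge0$ such that its zeros have density $\varrho$ on each half-line, and
\begin{gather}
\xi(z)=\xi(0)\lim_{L\to\infty}\prod_{x\in X,\ |x|<L}\Bigl(1-\frac zx\Bigr),\label{eq:product}\\
\log|\xi(z)|=\pi\varrho\Im z+\frac{\Im z}\pi\int\frac{\log|\xi(t)|}{|t-z|^2}\,dt,\qquad\Im z>0.\label{eq:poisson}
\end{gather}
In particular $\log|\xi(iy)|/y\to\pi\varrho$ as $y\to\infty$.

\begin{lemma}[Rigidity]\label{lem:rigid}
A tempered Gibbs function almost surely satisfies \eqref{eq:product} and \eqref{eq:poisson}, with a possibly random density $\varrho$. If $\varrho=0$, then $X$ is empty. With a random implied constant,
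\begin{equation}\label{eq:rigid}
X([0,T])=\varrho T+O(\log^2T),\qquad X([-T,0])=\varrho T+O(\log^2T),\qquad T\ge2 .
\end{equation}
\end{lemma}
\begin{proof}
Property (a) shows that $\xi(z+i)$ is of bounded type in the upper half-plane. Since $|\xi(z)/\xi(z+i)|\le1$ there, so is $\xi$. By symmetry the facts above apply. We may assume that $X$ is not empty.

Apply \eqref{eq:ex2} to the conditional gas in $I_L=[-L,L]$. This gives
\[
\E\Bigl[\frac1{X(I_L)}\sum_{x\in X\cap I_L}\int_{I_L}\Bigl|\frac{\xi(y)}{\xi'(x)(y-x)}\Bigr|^\beta dy\Bigr]\le2L .
\]
By the Borel--Cantelli lemma, the bracket is at most $L^2$ for all large dyadic $L$. Keep the term of one fixed zero and use $X(I_L)=O(L)$. We obtain $\int|\xi(y)|^\beta(1+|y|)^{-\beta-4}dy<\infty$. Jensen's inequality in \eqref{eq:poisson} now gives the upper bound in
\begin{equation}\label{eq:sinetype}
\bigl|\log|\xi(z)|-\pi\varrho\Im z\bigr|\le C\log(2+|z|),\qquad\Im z\ge1 .
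\end{equation}
For the lower bound, $\log|\xi(z)|+k\log|z+i|+C$ is positive and harmonic on $\Im z>1$ for suitable $k$ and $C$. By the Herglotz representation it is at least $\pi\varrho(\Im z-1)$.

If $\varrho=0$, then \eqref{eq:sinetype} and vertical monotonicity show that $\xi$ is a polynomial. Fix $n\ge1$ and $K<L$. By the Gibbs property in $I_L$, the probability that $\xi$ is a polynomial of degree $n$ with all zeros in $I_K$ is at most $(K/L)^{n+\beta n(n-1)/2}$. Letting $L\to\infty$ excludes this case.

The gradient estimate for harmonic functions turns \eqref{eq:sinetype} into
\begin{equation}\label{eq:logder}
\Bigl|\frac{\xi'}\xi(z)+i\pi\varrho\Bigr|\le\frac{C\log(2+|z|)}{\Im z},\qquad\Im z\ge2 .
\end{equation}
Let $T$ not be a zero. Then $\pi X([0,T])$ is the change of $\arg\xi$ along the path $T\to T+iT\to iT\to0$. By \eqref{eq:logder}, the part with $\Im z\ge2$ contributes $\pi\varrho T+O(\log^2T)$. The segment from $2i$ to $0$ contributes $O(1)$. The segment from $T$ to $T+2i$ contributes
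\[
\PV\sum_x\arctan\frac2{T-x}=2\Re\frac{\xi'}\xi(T+2i)+O\Bigl(\sum_x\frac1{(T-x)^2+4}\Bigr).
\]
The last sum equals $-\frac12\Im(\xi'/\xi)(T+2i)$, so this contribution is $O(\log T)$. The negative half-line is treated in the same way.
\end{proof}

\begin{lemma}[Stationarity]\label{lem:stationary}
The zeros of a tempered Gibbs function form a stationary point process.
\end{lemma}
\begin{proof}
Fix $a\in\R$ and a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For large $M$ put
\[
\psi(x)=a\,\chi\bigl(M^{-1}\log(1+|x|)\bigr),\qquad T_\pm(x)=x\pm\psi(x).
\]
The maps $T_\pm$ are diffeomorphisms of $I=[-e^{2M},e^{2M}]$. Let $\pi_I$ be the conditional density of the zeros in $I$, and set
\[
J_\pm=\frac{\pi_I(T_\pm x_1,\ldots,T_\pm x_n)}{\pi_I(x_1,\ldots,x_n)}\prod_jT_\pm'(x_j).
\]
Let $\Psi(X)=\exp(-\sum_x\varphi(x))$, where $\varphi\ge0$ is continuous with compact support. For $M$ large, a change of variables gives $\E[\Psi(X)J_\pm]=\E\Psi(X\mp a)$. By \eqref{eq:product},
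\[
\log(J_+J_-)=\sum_{x\in X}\log\bigl(1-\psi'(x)^2\bigr)
+\beta\sum_{\{x,y\}\subset X}\log\Bigl(1-\Bigl(\frac{\psi(x)-\psi(y)}{x-y}\Bigr)^2\Bigr).
\]
If $r=1+|x|\le r'=1+|y|$, the difference quotient is at most $C(1+\log(r'/r))/(Mr')$ in modulus. This bound also covers $\psi'(x)$, with $r'=r$. The quotient vanishes if $r>e^{2M}$. Group the points into dyadic shells and use $X(I_L)=O(L)$. Almost surely,
\[
|\log(J_+J_-)|\le\frac C{M^2}\sum_{0\le i\le3M}\ \sum_{l\ge i}2^{i-l}(2+l-i)^2=O(1/M).
\]
Since $J_++J_-\ge2\sqrt{J_+J_-}$, Fatou's lemma gives
\[
\E\Psi(X+a)+\E\Psi(X-a)\ge2\,\E\Psi(X).
\]
This applies to every translate of $\varphi$. So $t\mapsto\E\Psi(X+t)$ is bounded, continuous and midpoint convex, and hence constant.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:unique}
If the density $\varrho$ of a tempered Gibbs function is a positive constant, then its zeros form the $\Sine_\beta$ process dilated to intensity $\varrho$.
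\end{theorem}
\begin{proof}
We first show that two such zero processes $X$ and $X'$ with the same density have the same law. We use only the Gibbs property, \eqref{eq:product}, \eqref{eq:rigid} and stationarity. Thus we may dilate so that $\varrho=1$.

Let $x_1<x_2<\cdots$ be the positive points of $X$. Let $G$ be a bounded Lipschitz function of $r$ variables. By the ergodic theorem, the averages
\[
\overline G_n(x)=\frac1n\sum_{j=1}^{n-r}G(x_{j+1}-x_j,\ldots,x_{j+r}-x_{j+r-1})
\]
converge almost surely to a limit $\Gamma$, and $\E\Gamma$ is the Palm expectation of $G$. These expectations determine the Palm law of the gaps, and so the law of $X$. Define $\Gamma'$ from $X'$ in the same way. Suppose $\E\Gamma<\E\Gamma'$, and choose $\E\Gamma<\gamma<\gamma'<\E\Gamma'$.

\emph{Step 1: a common reference measure.} Put $T=x_{n+1}$ and $s_j=nx_j/T$ for $1\le j\le n$. Consider the convex set
\[
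\mathcal R_n=\bigl\{n^{-2}\le s_1<\cdots<s_n\le n-n^{-2}:\ |s_j-j|\le n^{1/4}\text{ for all }j\bigr\}.
\]
Under the Palm measure the gaps are positive. The ergodic theorem therefore shows that $\Prob(x_{n+1}-x_n<1/n)\to0$ in Ces\`aro mean. We restrict $n$ to a sequence along which this probability tends to zero for both $X$ and $X'$. By \eqref{eq:rigid}, $\Prob(s\in\mathcal R_n)\to1$ for both processes. Also $\overline G_n(s)\to\Gamma$ almost surely, since $n/T\to1$.

Let $\eta\in\mathcal E$ be $\xi$ with the zeros $x_1,\ldots,x_n$ divided out. It determines $T$. Apply the Gibbs property in $(0,L)$, condition on all but the first $n$ points, and let $L\to\infty$. Given $\eta$, the vector $s$ then has density proportional to
\[
|\Delta(s)|^\beta\prod_j|\eta(Ts_j/n)|^\beta\qquad\text{on }0<s_1<\cdots<s_n<n .
\]
For $0<t<T$, equation \eqref{eq:product}, summation by parts and \eqref{eq:rigid} give
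\[
\frac d{dt}\log|\eta(t)|=\PV\sum_{x\in X\setminus(0,T)}\frac1{t-x}
=\log\frac{T-t}t+O\Bigl(\frac{\log^2n}{\min(t,T-t)}\Bigr).
\]
Let $W$ be a concave function on $(0,n)$ with $W'(s)=\log((n-s)/s)$, and put $h(s)=\log|\eta(Ts/n)|-W(s)$. Since $T=n+O(\log^2n)$, the event
\begin{equation}\label{eq:hprime}
|h'(s)|\le\frac{n^{1/4}}{\min(s,n-s)}\qquad\text{for all }0<s<n
\end{equation}
has probability tending to one. It depends only on $\eta$.

The counting functions of two elements of $\mathcal R_n$ differ by $O(n^{1/4})$, and they agree outside $[n^{-2},n-n^{-2}]$. On the event \eqref{eq:hprime}, the oscillation of $\sum_jh(s_j)$ over $\mathcal R_n$ is therefore $O(n^{1/2}\log n)$. Let $\mathbb Q_n$ be the deterministic probability measure on $\mathcal R_n$ with density $f_n$ proportional to $|\Delta(s)|^\beta\exp(\beta\sum_jW(s_j))$. For every Borel set $\mathcal B\subset\mathcal R_n$ we have shown that
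\[
\Prob(s\in\mathcal B)\le e^{Cn^{1/2}\log n}\,\mathbb Q_n(\mathcal B)+o(1).
\]
The same holds for $X'$. Take
\[
\mathcal B=\{s\in\mathcal R_n:\overline G_n(s)\le\gamma\},\qquad
\mathcal B'=\{s\in\mathcal R_n:\overline G_n(s)\ge\gamma'\}.
\]
Since $\Prob(\Gamma<\gamma)>0$ and $\Prob(\Gamma'>\gamma')>0$, both sets have $\mathbb Q_n$-measure at least $e^{-o(n)}$.

\emph{Step 2: strict convexity.} For $s,s'\in\mathcal R_n$ let $d_j,d_j'$ be their consecutive gaps, and put $\theta_j=|d_j-d_j'|/(d_j+d_j')$. Every factor of $f_n$ is log-concave. For the nearest-neighbour factors we have
\[
\log\frac{d_j+d'_j}{2\sqrt{d_jd'_j}}=-\frac12\log(1-\theta_j^2)\ge\frac{\theta_j^2}2 .
\]
Hence
\[
f_n\Bigl(\frac{s+s'}2\Bigr)\ge\exp\Bigl(\frac\beta2\sum_j\theta_j^2\Bigr)\sqrt{f_n(s)f_n(s')} .
\]
The Pr\'ekopa--Leindler inequality gives
\[
\mathbb Q_n(\mathcal B)\,\mathbb Q_n(\mathcal B')\le\exp\Bigl(-\beta\inf_{\mathcal B\times\mathcal B'}\sum_j\theta_j^2\Bigr).
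\]
So there are $s\in\mathcal B$ and $s'\in\mathcal B'$ with $\sum_j\theta_j^2=o(n)$. Since $\sum_j(d_j+d_j')\le2n$,
\[
\gamma'-\gamma\le\frac{C_G}n\sum_j|d_j-d_j'|^{1/2}
\le\frac{C_G}n(2n)^{1/2}\Bigl(n\sum_j\theta_j^2\Bigr)^{1/4}=o(1).
\]
This is a contradiction. By symmetry $\E\Gamma=\E\Gamma'$, and the two laws agree.

\emph{Step 3: identification.} In the coordinate $x=2N\tan(\theta/2)$, the circular beta ensemble is the log-gas with reference measure
\begin{equation}\label{eq:cauchy}
\mu_N(dx)=\Bigl(1+\frac{x^2}{4N^2}\Bigr)^{-\beta(N-1)/2-1}dx .
\end{equation}
It satisfies (H1)--(H3) with $b_N=0$, $Q_N=1$ and $\lambda$ equal to Lebesgue measure. Its points converge to $\Sine_\beta$ \cite{KS}. By Proposition~\ref{prop:gibbs}, $\Sine_\beta$ is the zero set of a tempered Gibbs function. Its density is the constant $1/(2\pi)$: the variance bound of Lemma~\ref{lem:counts} passes to the limit and gives $\Var X(I_L)\le L/\pi$.
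\end{proof}

\section{Convergence of the fusion factors}\label{sec:local}
Take $n_N=N$, define $F_N^{(m)}$ from $\mu_N$ by \eqref{eq:F}, and put
\[
\widehat F_N^{(m)}(y)=e^{-\beta b_N\sum_ly_l}F_N^{(m)}(y).
\]
The $m$th factorial moment measure is then $|\Delta|^\beta\widehat F^{(m)}_N\lambda_N^{\otimes m}$. Write $\E_N^y$ and $\Prob_N^y$ for the Palm gas at $y$. Its normalized characteristic function $\eta\in\mathcal E$ is formed in the same way as $\xi_N$.

\begin{theorem}[Local criterion]\label{thm:local}
Assume \textup{(H1)--(H3)} with $\lambda$ equal to Lebesgue measure. Every subsequence has a further subsequence along which $\xi_N$ converges in law to a tempered Gibbs function of constant density $\varrho\ge\omega/\pi$. If $\varrho>0$, the following hold along that subsequence.
\begin{enumerate}[label=(\alph*)]
\item $X_N$ converges to $\Sine_\beta$ dilated to intensity $\varrho$.
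\item $\widehat F_N^{(m)}$ converges locally uniformly on $\R^m$ to a continuous positive function $F^{(m)}$, and $|\Delta|^\beta F^{(m)}$ is the $m$-point correlation function of the limit.
\item Under $\Prob_N^{0}$, the function $\eta$ converges in law to a product of the form \eqref{eq:product} whose zeros are $\HP_{\beta,m\beta/2}$, dilated as in \textup{(a)}.
\end{enumerate}
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:compact} and~\ref{prop:gibbs} we may assume that $\xi_N$ converges to a tempered Gibbs function $\xi$. Its density satisfies $\varrho\ge\omega/\pi$ by \eqref{eq:lower}. By Lemma~\ref{lem:counts}, all moments of interval counts converge, and $\Var X(I_L)\le\E X(I_L)$. Since $X(I_L)/(2L)\to\varrho<\infty$ almost surely, Chebyshev's inequality shows first that $\E X(I_L)=O(L)$ and then that $\varrho$ is constant. Theorem~\ref{thm:unique} gives (a).

Let $y_N\to y$ in $\R^m$. The Palm gases at $y_N$ satisfy (H1), with limit $\prod_l|x-y_l|^\beta dx$. They satisfy (H2) with a larger $p$. They satisfy (H3) by Lemma~\ref{lem:counts}(b), applied to a fixed interval containing $[-2,2]$ and the points of every $y_N$. By Proposition~\ref{prop:compact}, the laws of $\eta$ under $\Prob_N^{y_N}$ are tight in $\mathcal E$.

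For $\eta\in\mathcal E$ define
\[
\mathcal W_N(\eta)=\frac{\prod_l|\eta(y_{N,l})|^\beta}{\int_{[-1,1]^m}|\Delta(v)|^\beta\prod_l|\eta(v_l)|^\beta\,\lambda_N^{\otimes m}(dv)},
\]
with value $\infty$ if the denominator vanishes. Define $\mathcal W$ in the same way from $y$ and Lebesgue measure. If $\eta_N\to\eta$ in $\mathcal E$, then $\mathcal W_N(\eta_N)\to\mathcal W(\eta)<\infty$.

Let $u$ range over ordered $m$-tuples of distinct zeros in $[-1,1]$, and let $\xi_u\in\mathcal E$ be $\xi$ with these zeros divided out. For bounded measurable $H$ vanishing on $\{\mathcal W_N=\infty\}$ we have
\begin{equation}\label{eq:palm}
\widehat F_N^{(m)}(y_N)\,\E_N^{y_N}H(\eta)=\E\sum_uH(\xi_{N,u})\,\mathcal W_N(\xi_{N,u}).
\end{equation}
Indeed, on the right, integration over the $m$ selected particles cancels the denominator of $\mathcal W_N$.

Let $\chi_M$ be continuous and nonincreasing, equal to $1$ on $[0,M]$ and to $0$ on $[2M,\infty]$. Take $H=H_0\,\chi_M(\mathcal W_N)$ with $H_0\ge0$ bounded and continuous. Each summand on the right of \eqref{eq:palm} is then bounded, and the number of summands is uniformly integrable. So the right side converges to $\E\sum_u(H_0\,\chi_M(\mathcal W)\,\mathcal W)(\xi_u)$. Tightness of the Palm laws gives
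\[
\lim_{M\to\infty}\liminf_{N\to\infty}\E_N^{y_N}\chi_M(\mathcal W_N)=1 .
\]
Taking $H_0=1$ shows that $\widehat F_N^{(m)}(y_N)$ is bounded. Letting $M\to\infty$, we obtain
\begin{equation}\label{eq:palmlimit}
\widehat F_N^{(m)}(y_N)\,\E_N^{y_N}H_0(\eta)\longrightarrow\E\sum_uH_0(\xi_u)\,\mathcal W(\xi_u).
\end{equation}

Let $F^{(m)}(y)$ be the right side for $H_0=1$. It is positive, since by the Gibbs property $\xi(y_l)\ne0$ almost surely and $X([-1,1])\ge m$ with positive probability. Convergence along every sequence $y_N\to y$ implies locally uniform convergence and continuity of $F^{(m)}$. The factorial moment measures converge, so (b) follows.

By \eqref{eq:palmlimit} and \eqref{eq:product}, the limiting Palm law is carried by products of the form \eqref{eq:product} and depends only on the law of $X$. It can therefore be read off from the example \eqref{eq:cauchy}. There the Palm gas at $y=0$ is the circular Jacobi ensemble with parameter $\delta=m\beta/2$, which converges to $\HP_{\beta,m\beta/2}$ \cite{LV}. This proves (c).
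\end{proof}

\section{Proof of the universality theorems}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:A}]
Flatness implies that $\mu$ has no atom at $E$ and has infinite support. We first show that every interval $J$ centred at $E$ contains a particle with probability tending to one.

Let $J'$ be the middle half of $J$, and let $d$ exceed both $|J|$ and the diameter of the support. Apply Lagrange interpolation to $(1-(t-E)^2/d^2)^{\lfloor(N-1)/2\rfloor}$. On the event $X(J)=0$ this gives $\max_j|\ell_j(y)|\ge e^{cN}/N$ for all $y\in J'$ and large $N$. By \eqref{eq:ex1},
\[
\Prob(X(J)=0)\,\mu(J')\,(e^{cN}/N)^\beta\le N\mu(\R),
\]
which proves the claim.

Consequently the positive numbers
\[
r_N=\inf\{r:\E X([E-r,E+r])\ge1/2\}
\]
tend to zero. Use the coordinate $x=3(t-E)/r_N$ and the reference measure $\mu_N=\mu_{E,r_N/3}$. Hypothesis (H1) holds with $b_N=0$. Flatness and finiteness of $\mu$ give $\mu([E-2r,E+2r])\le C\mu([E-r,E+r])$ for all $r>0$. So $\mu_N([-L,L])$ grows at most polynomially in $L$, uniformly in $N$, and (H2) holds with $Q_N=1$. Finally
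\[
\E X_N((-3,3))\le\tfrac12\le\E X_N([-3,3]).
\]
This gives (H3), and shows that every limit in Theorem~\ref{thm:local} has $\varrho=1/12$. The whole sequence therefore converges.

Set $\tau_N=\pi/(2r_N)$, which changes the intensity to $1/(2\pi)$. Parts (i) and (iii) follow from Theorem~\ref{thm:local}(a) and (c). The ratio $K_N^{(m)}/K_N^{(1)}(E)^m$ is unchanged by affine changes of coordinate and by multiplying $\mu$ by a constant. Hence (ii) follows from Theorem~\ref{thm:local}(b). The error is relative because $F^{(m)}$ is continuous and positive.

Suppose $\tau_{N+1}/\tau_N\ge1+\epsilon$ along a subsequence, and let $I=[E,E+L/\tau_N]$. Then
\[
\E_{N+1}X(I)-\E_NX(I)\ge\epsilon L/(2\pi)-o(1),
\]
which contradicts Lemma~\ref{lem:counts}(a) for large $L$. The case $\tau_N/\tau_{N+1}\ge1+\epsilon$ is symmetric. Thus $\tau_{N+1}/\tau_N\to1$.

For the converse, (i) and Lemma~\ref{lem:counts} show that the intensity measures $K_N^{(1)}(E+x/\tau_N)\,\mu(E+dx/\tau_N)$ converge vaguely to $dx/(2\pi)$. By (ii), the first factor is asymptotically constant on compact sets. So \eqref{eq:flat} converges to Lebesgue measure along $r=1/\tau_N$. Every small $r$ is $(1+o(1))/\tau_N$ for some $N$, and flatness follows.
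\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
We use the following standard facts. The measure $\nu$ has compact support, and $\phi(z)=\int\log|z-s|\,\nu(ds)$ is continuous on $\C$. For a constant $c_V$ we have $V/2\ge\phi+c_V$ on $\R$, with equality on the support of $\nu$ \cite[Theorems I.1.3 and I.4.8]{ST}. The empirical measure converges weakly to $\nu$ in probability. This follows from the large deviation principle at speed $N^2$ \cite[Theorem 2.6.1]{AGZ}, since $w$ changes the density by a factor $e^{O(N)}$.

\emph{Step 1: local coordinates.} Put $x=N\nu'(E)(t-E)$, and let $\nu_N$ be the image of $N\nu$. Its density tends to $1$ locally uniformly. Let $R$ be the power of two in $[\delta N,2\delta N)$, where $\delta$ is so small that this density lies in $[1/2,2]$ on $[-2R,2R]$. Define
\[
\Phi_N(z)=\int\log\Bigl|1-\frac zs\Bigr|\,\nu_N(ds),\qquad b_N=-\int\frac s{1+s^2}\,\nu_N(ds).
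\]
Up to a constant factor, the reference measure is $\mu_N=w_Ne^{-\beta U_N}dx$. Here $w_N$ is bounded above and below and tends to $1$ locally uniformly, and $U_N\ge\Phi_N$ with equality on $[-2R,2R]$.

The kernel $\log|1-z/s|+s\Re z/(1+s^2)$ is locally integrable in $s$ and is $O(s^{-2})$ at infinity. The mass outside $[-2R,2R]$ contributes $O(N/R^2)$ to its integral. By dominated convergence,
\begin{equation}\label{eq:Philimit}
\Phi_N(z)-b_N\Re z\longrightarrow\pi|\Im z|
\end{equation}
locally uniformly. So the density of $\lambda_N$ tends to $1$ locally uniformly, and (H1) holds.

\emph{Step 2: the polynomials $Q_N$.} Fix $0<\epsilon<1/2$ and let $\tilde\nu_N=\nu_N-\epsilon\one_{[-R,R]}dx\ge0$. Normalize its distribution function to vanish at $0$, and let $s_j$ be the points where that function first takes each of its values in $\frac12+\mathbb Z$. Put $Q_N(z)=\prod_j(1-z/s_j)$, of degree at most $N$. The difference $D_N$ of the distribution functions of $\sum_j\delta_{s_j}$ and $\tilde\nu_N$, both normalized at $0$, satisfies $|D_N|\le1$.

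The zeros converge to $(\frac12+\mathbb Z)/(1-\epsilon)$, and $\sum_{|s_j|>L}s_j^{-2}\le C/L$. Almost everywhere $D_N$ converges to an odd function. Integration by parts therefore gives
\[
b_N+\sum_j\frac{s_j}{1+s_j^2}=\int\frac s{1+s^2}\,dD_N(s)\longrightarrow0 .
\]
It follows that $e^{-b_Nz}Q_N(z)\to\cos(\pi(1-\epsilon)z)$ locally uniformly.

The function $s\mapsto\log(|x+i-s|/|i-s|)$ has total variation $O(\log(2+|x|))$. With $\Lambda(x)=\int_{-R}^R\log(|x+i-s|/|i-s|)\,ds$, another integration by parts gives
\[
\log|Q_N(x)|\le\log|Q_N(x+i)|\le\Phi_N(x+i)-\epsilon\Lambda(x)+C\log(2+|x|).
\]
Here we used that $Q_N(i)$ is bounded and $\Phi_N(i)\ge0$. The function $\Lambda$ is nonnegative and increasing in $|x|$, and $\Lambda(x)\ge cN$ for $|x|\ge R$. The difference $\Phi_N(x+i)-\Phi_N(x)$ is bounded for $|x|\le R$. It is $o(N)$ uniformly on $\R$, because $\phi$ is uniformly continuous. Hence $|Q_N|e^{-U_N}\le(2+|x|)^C$ on $\R$ for large $N$. Thus (H2) holds with $\omega=\pi(1-\epsilon)$.

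\emph{Step 3: an upper bound for the density.} Let $u=\log|P_N|-\Phi_N-c_N$, with the random constant $c_N$ chosen so that $\int_{-R}^Ru\,dx=0$. Then, in probability,
\begin{equation}\label{eq:macro}
\sup_{|z|\le R}u(z)\le o(N).
\end{equation}
To see this, return to the variable $t$ and bound $\log|z-t|$ above by $\log\max(|z-t|,\eta_0)$. After subtracting the average of $\log|\,\cdot-t|$ over the window, these kernels form a bounded equicontinuous family, to which weak convergence applies. The truncation error in the $\nu$-integral tends to zero uniformly as $\eta_0\downarrow0$.

For $x_j\in[-2,2]$ put $u_j=\lim_{x\to x_j}(u(x)-\log|x-x_j|)$. For $y\in[-R,R]$,
\[
|\ell_j(y)|\,e^{-U_N(y)+U_N(x_j)}=e^{u(y)-u_j}/|y-x_j| .
\]
Apply \eqref{eq:ex2} and Markov's inequality on $I_L$, for dyadic $2\le L\le R$. With probability $1-O(1/M)$, for all these $L$ and $j$,
\[
\int_{I_L}e^{\beta(u-u_j)}dy\le ML^{\beta+2}X(I_L)\le2MBL^{\beta+4}.
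\]
We work on this event, with constants depending on $M$. Summation gives
\begin{equation}\label{eq:uint}
\int_{-R}^Re^{\beta(u(y)-u_j)}(1+|y|)^{-\beta-5}dy\le CB .
\end{equation}
Since $B\le N+1$ and $u$ has mean zero on $[-R,R]$, Jensen's inequality gives $u_j\ge-C\log N$.

The function $u$ is harmonic in the upper half-disc of radius $R$. Seen from $x_j+iy$, harmonic measure on the diameter is dominated by the half-plane Poisson kernel, and the arc has measure $O(y/R)$. Use \eqref{eq:macro} on the arc, and \eqref{eq:uint} with Jensen's inequality on the diameter. For each fixed $y\ge1$ we get
\[
u(x_j+iy)-u_j\le C\log(2By)+o(1),
\]
with $C$ independent of $y$ and the error tending to zero in probability. By \eqref{eq:Philimit} this implies
\begin{equation}\label{eq:upper}
\frac12\sum_{k\ne j}\log\Bigl(1+\frac{y^2}{(x_k-x_j)^2}\Bigr)\le\pi y+C\log(2By)+o(1).
\end{equation}
At $y=1$ the left side is at least $c(B-2)$. Hence $B\le C$ whenever $[-2,2]$ contains a particle. So $X_N([-2,2])$ is tight, and Lemma~\ref{lem:counts} gives (H3).

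Theorem~\ref{thm:local} now applies. Since $\epsilon$ was arbitrary in Step 2, every limit has $\varrho\ge1$. The limit has a point in $(-2,2)$ with positive probability. For $M$ large, \eqref{eq:upper} passes to the limit at such a point, for all integers $y\ge1$ and with $B$ bounded, on an event of positive probability. Its left side is then asymptotic to $\pi\varrho y$ as $y\to\infty$. Hence $\varrho=1$. All assertions follow from Theorem~\ref{thm:local} and Step 1 after dilation by $2\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fusion}]
Use the coordinate $x=\tau_N(t-E)$, and assume $a\ne0$. Choose $\gamma\in(0,1)$ with $m\beta+\gamma>2$. For large $N$,
\begin{equation}\label{eq:small}
\lambda_N([-r,r])\le Cr^\gamma,\qquad0<r\le1 .
\end{equation}
In Theorem~\ref{thm:B} this holds because the density is bounded. In Theorem~\ref{thm:A} it holds because, by flatness, halving a small interval centred at $E$ multiplies its mass by at most $2^{-\gamma}$.

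The intensity measure under $\Prob_N^y$ is
\[
\prod_l|x-y_l|^\beta\,\frac{\widehat F_N^{(m+1)}(y,x)}{\widehat F_N^{(m)}(y)}\,\lambda_N(dx).
\]
The fraction is locally bounded, uniformly in large $N$, by Theorem~\ref{thm:local}(b). Let $\Omega$ be the event that no particle satisfies $|x|\le2|\varepsilon|\max_l|a_l|$. By \eqref{eq:small},
\begin{equation}\label{eq:near}
\Prob_N^0(\Omega^c)+\Prob_N^{\varepsilon a}(\Omega^c)=o(\varepsilon^2),
\qquad\E_N^0\sum_{|x_j|\le r}x_j^{-2}\le Cr^{m\beta+\gamma-2}.
\end{equation}

Next, $B-1=\int_0^\infty X(I_L)\,2L(1+L^2)^{-2}dL$ is an average of interval counts. By Lemma~\ref{lem:counts} and Minkowski's inequality, $\Var B\le\E B$. Under $\Prob_N^0$ the variable $B$ is tight by Proposition~\ref{prop:compact}, so it is bounded in $L^2$. Together with \eqref{eq:near}, this shows that $S_2=\sum_jx_j^{-2}$ is uniformly integrable under $\Prob_N^0$. It converges in law by Theorem~\ref{thm:local}(c), because $S_2=-(\eta'/\eta)'(0)$. The mean of the limit is given by \cite[Theorem 1.3]{Fang2}, so
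\[
\E_N^0S_2\longrightarrow\E\sum_{x\in\HP_{\beta,m\beta/2}}x^{-2}=\frac{m\beta}{4(m\beta-1)(2m+1)} .
\]

By \eqref{eq:F},
\[
\frac{F_N^{(m)}(\varepsilon a)}{F_N^{(m)}(0)}\,\Prob_N^{\varepsilon a}(\Omega)=\E_N^0\bigl[\one_\Omega e^{-Y}\bigr],
\qquad Y=-\beta\sum_j\sum_l\log\Bigl(1-\frac{\varepsilon a_l}{x_j}\Bigr).
\]
Since $\sum_la_l=0$, on $\Omega$ we have $0\le Y\le C\varepsilon^2S_2$ and
\[
Y=\frac\beta2\,\varepsilon^2S_2\sum_la_l^2+O\bigl(|\varepsilon|^3S_2^{3/2}\bigr).
\]
By uniform integrability and \eqref{eq:near}, the ratio of fusion factors equals
\[
1-\frac\beta2\,\varepsilon^2\,\E_N^0S_2\sum_la_l^2+o(\varepsilon^2).
\]
Finally, $m\sum_la_l^2=\sum_{i<j}(a_i-a_j)^2$.
\end{proof}

\section{Checks on the hypotheses}\label{sec:checks}
For $\beta=2$, the function $K_N^{(m)}$ is a determinant of the Christoffel--Darboux kernel of $\mu$, and $K_N^{(1)}(E)$ is the diagonal value of that kernel. Part (ii) of Theorem~\ref{thm:A} becomes convergence to sine-kernel determinants. Flatness is the tangent-measure condition of \cite{ELW}, so the hypothesis agrees with the known sharp one in this case.

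Hypothesis (H2) cannot be omitted from Theorem~\ref{thm:local}. At the soft edge of the Gaussian beta ensemble, the rescaled weight is an exponential up to a factor tending to one, and interval counts are tight. Thus (H1) and (H3) hold, but the limit is the $\mathsf{Airy}_\beta$ process \cite{RRV}.

\section{Further directions}\label{sec:further}
The argument leaves three questions open.
\begin{enumerate}[label=(\roman*)]
\item \emph{Other tangent measures.} A blow-up limit $|x|^{2\delta}dx$ should give $\HP_{\beta,\delta}$ for every $\delta>-1/2$. Proposition~\ref{prop:compact} allows such limits, but our uniqueness proof relies on translation invariance.
\item \emph{Edges.} It would be interesting to replace the cosine in (H2) by an Airy or Bessel function and obtain edge universality for rough weights.
\item \emph{Rates.} Our proof is by compactness and gives no rate. One may ask how the error depends on $\beta$ and on a modulus of flatness.
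\end{enumerate}

\small
\begin{thebibliography}{99}
\bibitem{Ameur} Y. Ameur, \emph{Repulsion in low temperature $\beta$-ensembles}, Comm. Math. Phys. \textbf{359} (2018), 1079--1089.

\bibitem{AMR} Y. Ameur, F. Marceca, and J. L. Romero, \emph{Gaussian beta ensembles: the perfect freezing transition and its characterization in terms of Beurling--Landau densities}, preprint, 2022.

\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{BKT} T. Assiotis, \emph{BKT transition for $\Sine_\beta$}, arXiv:2610.13484, 2026.

\bibitem{AN} T. Assiotis and J. Najnudel, \emph{Moments of C$\beta$E field partition function, $\Sine_\beta$ correlations and stochastic zeta}, arXiv:2602.08739, 2026.

\bibitem{ALS} A. Avila, Y. Last, and B. Simon, \emph{Bulk universality and clock spacing of zeros for ergodic Jacobi matrices with absolutely continuous spectrum}, Anal. PDE \textbf{3} (2010), 81--108.

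\bibitem{Bek} F. Bekerman, \emph{Transport maps for $\beta$-matrix models in the multi-cut regime}, Random Matrices Theory Appl. \textbf{7} (2018).

\bibitem{BFG} F. Bekerman, A. Figalli, and A. Guionnet, \emph{Transport maps for $\beta$-matrix models and universality}, Comm. Math. Phys. \textbf{338} (2015), 589--619.

\bibitem{Blatt} H.-P. Blatt, \emph{On the distribution of simple zeros of polynomials}, J. Approx. Theory \textbf{69} (1992), 250--268.

\bibitem{BEY1} P. Bourgade, L. Erd\H{o}s, and H.-T. Yau, \emph{Universality of general $\beta$-ensembles}, Duke Math. J. \textbf{163} (2014), 1127--1190.

\bibitem{BEY2} P. Bourgade, L. Erd\H{o}s, and H.-T. Yau, \emph{Edge universality of beta ensembles}, Comm. Math. Phys. \textbf{332} (2014), 261--353.

\bibitem{DHLM} D. Dereudre, A. Hardy, T. Lebl\'e, and M. Ma\"ida, \emph{DLR equations and rigidity for the Sine-beta process}, Comm. Pure Appl. Math. \textbf{74} (2021), 172--222.

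\bibitem{ELS} B. Eichinger, M. Luki\'c, and B. Simanek, \emph{An approach to universality using Weyl $m$-functions}, arXiv:2108.01629, 2021.

\bibitem{ELW} B. Eichinger, M. Luki\'c, and H. Woracek, \emph{Necessary and sufficient conditions for universality limits}, arXiv:2409.18045, 2024.

\bibitem{EHL} M. Erbar, M. Huesmann, and T. Lebl\'e, \emph{The one-dimensional log-gas free energy has a unique minimizer}, Comm. Pure Appl. Math. \textbf{74} (2021), 615--675.

\bibitem{Fang2} W. Fang, \emph{Second-order fusion asymptotics for $\Sine_\beta$ correlation functions}, arXiv:2608.23742, 2026.

\bibitem{Fang4} W. Fang, \emph{Fourth-order fusion asymptotics for $\Sine_\beta$ correlation functions}, arXiv:2609.11543, 2026.

\bibitem{FP} J. Fr\"ohlich and C.-E. Pfister, \emph{On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems}, Comm. Math. Phys. \textbf{81} (1981), 277--298.

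\bibitem{Indep} \emph{Independent random variables, individual eigenvalues and spacings in beta ensembles}, arXiv:2612.45702.

\bibitem{KR} S. Karlin and Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities. I}, J. Multivariate Anal. \textbf{10} (1980), 467--498.

\bibitem{KS} R. Killip and M. Stoiciu, \emph{Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles}, Duke Math. J. \textbf{146} (2009), 361--399.

\bibitem{LSY} B. Landon, P. Sosoe, and H.-T. Yau, \emph{Fixed energy universality of Dyson Brownian motion}, Adv. Math. \textbf{346} (2019), 1137--1332.

\bibitem{Leble} T. Lebl\'e, \emph{DLR equations, number-rigidity and translation-invariance for infinite-volume limit points of the 2DOCP}, arXiv:2410.04958, 2024.

\bibitem{LS} T. Lebl\'e and S. Serfaty, \emph{Large deviation principle for empirical fields of Log and Riesz gases}, Invent. Math. \textbf{210} (2017), 645--757.

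\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions}, Translations of Mathematical Monographs, vol. 150, American Mathematical Society, 1996.

\bibitem{LL} E. Levin and D. S. Lubinsky, \emph{Universality limits in the bulk for varying measures}, Adv. Math. \textbf{219} (2008), 743--779.

\bibitem{LV} Y. Li and B. Valk\'o, \emph{Operator level limit of the circular Jacobi $\beta$-ensemble}, Random Matrices Theory Appl. \textbf{11} (2022), 2250043.

\bibitem{Lub} D. S. Lubinsky, \emph{A new approach to universality limits involving orthogonal polynomials}, Ann. of Math. \textbf{170} (2009), 915--939.

\bibitem{Maurey} B. Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. \textbf{1} (1991), 188--197.

\bibitem{QV} Y. Qu and B. Valk\'o, \emph{On the pair correlation function of the $\Sine_\beta$ process}, arXiv:2509.15446, revised version.

\bibitem{RRV} J. A. Ram\'irez, B. Rider, and B. Vir\'ag, \emph{Beta ensembles, stochastic Airy spectrum, and a diffusion}, J. Amer. Math. Soc. \textbf{24} (2011), 919--944.

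\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Shch} M. Shcherbina, \emph{Change of variables as a method to study general $\beta$-models: bulk universality}, J. Math. Phys. \textbf{55} (2014), 043504.

\bibitem{Totik} V. Totik, \emph{Universality and fine zero spacing on general sets}, Ark. Mat. \textbf{47} (2009), 361--391.

\bibitem{VV2009} B. Valk\'o and B. Vir\'ag, \emph{Continuum limits of random matrices and the Brownian carousel}, Invent. Math. \textbf{177} (2009), 463--508.
\end{thebibliography}
\end{document}
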